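# A note on optimal step size sequences for variable metric and inexact gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uschmajew and Vandereycken (*J. Optim. Theory Appl.*, 194(1):364–373, 2022) determined the best fixed step size for a gradient method whose metric may change arbitrarily, within given spectral bounds, at every step. We ask for the best predetermined sequence of step sizes. On smooth strongly convex functions with condition number larger than one, the fixed step size is never optimal: two alternating step sizes give a strictly better rate, which is computed exactly. For quadratic functions and metrics with a condition bound of at least 4, the question is settled completely. An explicit alternating pair is optimal among all sequences, periodic or not, and the number 4 cannot be replaced by 3. The same results hold for inexact gradient methods. For gradient related methods under angle and scaling conditions, the known estimate for fixed step sizes is replaced by the exact rate, which is again improved by alternation.

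## 1 Introduction

Let $f\colon\mathbb R^n\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, that is, $\nabla f$ is $L$-Lipschitz and $f-\frac\mu2\|\cdot\|^2$ is convex. We assume $0<\mu<L$, write $\kappa_f=L/\mu$, and denote the minimizer by $x^*$. A variable metric method takes steps
$$x^+=x-hd,\qquad d=A^{-1}\nabla f(x),\tag{1.1}$$
with a symmetric matrix $A$ that may be different at every step. All we know about $A$ is that its eigenvalues lie in $[\lambda,\Lambda]$, where $0<\lambda<\Lambda$. After rescaling $A$ and $h$ by a common factor we may assume
$$\frac1\lambda=1+\varepsilon,\qquad \frac1\Lambda=1-\varepsilon,\qquad \kappa_A=\frac\Lambda\lambda=\frac{1+\varepsilon}{1-\varepsilon}.$$
By [12, Lemma 4.1], the possible directions are then exactly those with
$$\|d-\nabla f(x)\|\le\varepsilon\|\nabla f(x)\|.\tag{1.2}$$
Every statement below about (1.1) is therefore also a statement about the inexact gradient method with relative error $\varepsilon\in(0,1)$.

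Uschmajew and Vandereycken [12, Theorems 2.1 and 4.2] deduced from a result of Taylor, Hendrickx, and Glineur [11] that the step size
$$\bar h=\frac2{L(1+\varepsilon)+\mu(1-\varepsilon)}$$
guarantees
$$f(x^+)-f(x^*)\le\rho^2\,(f(x)-f(x^*)),\qquad \rho=\frac{\kappa_f\kappa_A-1}{\kappa_f\kappa_A+1};\tag{1.3}$$
see also [4, 5]. No other fixed step size does better, and neither does exact line search [3]. On quadratic functions, even the conjugate gradient method can be slowed down to the rate of steepest descent by a variable preconditioner [8].

For a constant metric, it is well known that one should vary the step size. Chebyshev step sizes are optimal for quadratic functions [15]. For general $f$, two alternating step sizes already beat a fixed one [1], and the silver step sizes [2] achieve the optimal order [7]. These results do not transfer by the argument in [12], which treats each step in its own inner product.

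This leads to the question studied here: *which sequence of step sizes, chosen in advance, is best when the metric changes at every step?* The robustness of known long step sequences under (1.2) has been examined numerically in [14], and a lower bound for all linear span methods is given in [13]. We are not aware of a previous determination of an optimal sequence, or of its rate, for any $\varepsilon>0$.

Our answer uses the pairs of step sizes
$$h=\frac{\bar h}{1+t\omega},\qquad h'=\frac{\bar h}{1-t\omega},\qquad \omega=\frac{\kappa_f-1}{\kappa_f\kappa_A+1},\quad 0<t\le1,\tag{1.4}$$
and the rates
$$R_t=\frac{\rho^2-t^2\omega^2}{1-t^2\omega^2}<\rho^2 .\tag{1.5}$$
Theorem 2.2 shows that, for $t$ up to an explicit threshold, alternating $h$ and $h'$ has the exact worst-case rate $R_t$ per step on the whole function class. The main result consists of Theorems 3.2 and 3.4: for quadratic functions and $\kappa_A\ge4$, the best rate over *all* sequences is $R_1$, and it is attained by alternating
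$$\frac1L\qquad\text{and}\qquad\frac1{\varepsilon L+(1-\varepsilon)\mu}.$$
In Section 4 we turn to angle and scaling conditions. In all proofs we assume $x^*=0$ and $f(x^*)=0$.

## 2 Variable metric method

For a step size $h\in[1/L,1/\mu]$ define the positive numbers
$$p=1-h\mu(1-\varepsilon),\qquad q=hL(1+\varepsilon)-1 .$$
They are the worst factors by which one step multiplies $|x|$ for the functions $\frac\mu2x^2$ and $\frac L2x^2$, respectively. The idea is to split a general $f$ into two parts that behave almost like these two functions.

The function $\phi=(f-\frac\mu2\|\cdot\|^2)/(L-\mu)$ is convex and $1$-smooth. At a point $x$ put
$$a=\nabla\phi(x),\qquad b=x-a,\qquad \psi=\phi(x)-\tfrac12\|a\|^2,\qquad \chi=\langle a,b\rangle-\psi .$$
The standard inequality $\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac12\|\nabla\phi(y)-\nabla\phi(x)\|^2$ from [9, Theorem 2.1.5] takes the form
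$$\langle a(x),b(y)\rangle\le\chi(x)+\psi(y),\tag{2.1}$$
with equality for $x=y$. Choosing $x=0$ or $y=0$ shows $\psi,\chi\ge0$. Moreover, $\nabla f=La+\mu b$ and
$$f=F+G,\qquad F=L\left(\tfrac12\|a\|^2+\psi\right)\ge0,\qquad G=\mu\left(\tfrac12\|b\|^2+\chi\right)\ge0 .$$
As in the performance estimation proofs of [4, 11], the next lemma is obtained from a weighted sum of (1.2) and instances of (2.1). A superscript $+$ means evaluation at $x^+$.

**Lemma 2.1.** *Assume (1.2) and $1/L\le h\le1/\mu$. Let $\tau$ satisfy*
$$\frac\mu{\min\{p,q\}}\le\tau\le\frac Lq,\qquad (1-\varepsilon h\tau)^2\le\frac{hL-1}q\cdot\frac{1-h\mu}p .\tag{2.2}$$
*Then*
$$\frac{F^+}q+\frac{G^+}p\le qF+pG+(1+q)\left[(p\tau-L)\psi+\Big(\frac Lq-\tau\Big)\psi^+\right].$$

*Proof.* Let $g=\nabla f(x)$, $U=a^++qa$ and $V=b^+-pb$. Since $hd=a+b-a^+-b^+$, condition (1.2) reads
$$0\ge h^2\langle d-(1-\varepsilon)g,\;d-(1+\varepsilon)g\rangle=\langle U+V-2\varepsilon hLa,\;U+V+2\varepsilon h\mu b\rangle .$$
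We divide by $2\varepsilon h$ and expand, using $Lp+\mu q-2\varepsilon hL\mu=L-\mu$. This gives
$$\begin{aligned}0\ge{}&\frac T{2\varepsilon h}+\frac L{2q}\left(\|a^+\|^2-q^2\|a\|^2\right)+\frac\mu{2p}\left(\|b^+\|^2-p^2\|b\|^2\right)\\&+\tau\langle a^+,b^+\rangle+(L-\mu-pq\tau)\langle a,b\rangle-(p\tau-\mu)\langle a^+,b\rangle-(L-q\tau)\langle a,b^+\rangle,\end{aligned}$$
where
$$T=\frac{hL-1}q\|U\|^2+2(1-\varepsilon h\tau)\langle U,V\rangle+\frac{1-h\mu}p\|V\|^2 .$$
By (2.2), the quantities $T$, $p\tau-\mu$ and $L-q\tau$ are nonnegative. Hence (2.1) bounds the sum of the last four terms from below by
$$\big((1+q)\tau-L\big)\psi^+-\big(p(1+q)\tau-L\big)\psi+\big(\mu+(1-p)\tau\big)\chi^+-\big(\mu-q(1-p)\tau\big)\chi .$$
The lower bound on $\tau$ gives $\mu+(1-p)\tau\ge\mu/p$ and $\mu-q(1-p)\tau\le\mu p$. Inserting the definitions of $F$ and $G$ yields the claim. ∎

If a short step is followed by a suitable long one, the error terms involving $\psi$ compensate each other.

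**Theorem 2.2.** *Let $t_0\in(0,1)$ be the positive solution of*
$$(1-t)\kappa_A=t+3t^2+\frac{1-t^2}{\kappa_f},\tag{2.3}$$
*and let $0<t\le t_0$. Then the method (1.1) with the step sizes $h,h',h,h',\dots$ from (1.4) satisfies*
$$f(x_N)-f(x^*)\le3\,R_t^N\,(f(x_0)-f(x^*))$$
*for all even $N$. For these step sizes, $R_t$ cannot be replaced by a smaller rate.*

*Proof.* Let $p,q$ belong to $h$, and $p',q'$ to $h'$. Then
$$p=\frac{\rho+t\omega}{1+t\omega},\quad q=\frac{\rho-t\omega}{1+t\omega},\quad p'=\frac{\rho-t\omega}{1-t\omega},\quad q'=\frac{\rho+t\omega}{1-t\omega},\qquad pp'=qq'=R_t .\tag{2.4}$$
In particular, $p$ and $q$ are proportional to $\kappa_f\kappa_A-1\pm t(\kappa_f-1)$.

Let $Z$ be the left side of (2.3) minus the right side, so that $Z\ge0$ for $t\le t_0$. From $Z\geq0$ we get $\kappa_f\kappa_A-1-t(\kappa_f-1)\ge t(\kappa_f+1)$, and therefore
$$1\le\frac pq=\frac{q'}{p'}\le1+\frac{2(\kappa_f-1)}{\kappa_f+1}\le\min\{3,\kappa_f\}.\tag{2.5}$$

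For the short step we choose $\tau=L/p$. The first condition in (2.2) follows from (2.5). With $\Delta=(1-\varepsilon)(L-\mu)/2$ we have
$$p-\varepsilon hL=(1+t)h\Delta,\qquad hL-1=(1-t)h\Delta,\qquad 1-h\mu=(\kappa_A+t)h\Delta .$$
The second condition thus becomes $(1+t)^2q\le(1-t)(\kappa_A+t)p$. It holds because
$$(1-t)(\kappa_A+t)\big(\kappa_f\kappa_A-1+t(\kappa_f-1)\big)-(1+t)^2\big(\kappa_f\kappa_A-1-t(\kappa_f-1)\big)=\kappa_f(\kappa_A-1)Z .$$

For the long step we choose $\tau=L/q'$. Again (2.5) gives the first condition. The second follows from
$$0\le\frac{h'L-1}{q'}=1-\varepsilon h'\tau\le1-\frac{\varepsilon h'\mu}{p'}=\frac{1-h'\mu}{p'} .$$

With subscripts referring to the iterates, Lemma 2.1 now yields
$$\begin{aligned}\frac{F_1}q+\frac{G_1}p&\le qF_0+pG_0+L\,\frac{p-q}p\cdot\frac{1+q}q\,\psi_1,\\ \frac{F_2}{q'}+\frac{G_2}{p'}&\le q'F_1+p'G_1-L\,\frac{p-q}p\,(1+q')\,\psi_1 .\end{aligned}$$
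Multiply the first inequality by $R_t$ and add the second. The terms with $F_1$ and $G_1$ cancel by (2.4), and $R_t(1+q)/q-(1+q')=R_t-1<0$. Hence
$$qF_2+pG_2\le R_t^2\,(qF_0+pG_0).$$
Since $qf\le qF+pG\le pf$, the estimate follows by induction and (2.5).

Finally, $f(x)=\frac\mu2\|x\|^2$ with $d=(1-\varepsilon)\nabla f(x)$ gives $x_2=pp'x_0=R_tx_0$, so the rate is attained. ∎

The right side of (2.3) is at most $1+3t$, so $t=(\kappa_A-1)/(\kappa_A+3)$ is always admissible. The contracting quantity $qF+pG$ is a linear combination of $f(x)-f(x^*)$ and $\|x-x^*\|^2$. Unlike the error measure in (1.3), it depends on the inner product in which all the matrices $A$ are bounded. This is how the proof links consecutive steps.

## 3 Optimal step sizes for quadratic functions

Now let $f(x)=\frac12\langle x,Hx\rangle$. We may take $H=\operatorname{diag}(\nu_1,\dots,\nu_n)$ with $\nu_i\in[\mu,L]$. The directions in (1.2) are $d=(I-\varepsilon E)\nabla f(x)$ with $\|E\|\le1$. In the variable $\xi=H^{1/2}x$ we have $f=\frac12\|\xi\|^2$, and the update is
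$$\xi^+=M\xi,\qquad M=I-hH+\varepsilon hH^{1/2}EH^{1/2}.\tag{3.1}$$
Both the upper and the lower bound rest on the following inequality.

**Lemma 3.1.** *Let $h>0$, and let $\alpha,\beta\in\mathbb R^n$ satisfy*
$$\alpha_i,\beta_i\ge\varepsilon h\nu_i,\qquad(\alpha_i-\varepsilon h\nu_i)(\beta_i-\varepsilon h\nu_i)=(1-h\nu_i)^2\tag{3.2}$$
*for all $i$. Then for all $\xi,\eta\in\mathbb R^n$,*
$$\sum_i|1-h\nu_i|\,|\xi_i\eta_i|+\varepsilon h\|H^{1/2}\xi\|\,\|H^{1/2}\eta\|\le\Big(\sum_i\alpha_i\xi_i^2\Big)^{1/2}\Big(\sum_i\beta_i\eta_i^2\Big)^{1/2}.\tag{3.3}$$
*In particular, (3.1) implies $\sum_i(\xi_i^+)^2/\beta_i\le\sum_i\alpha_i\xi_i^2$.*

*Proof.* Consider the vector in $\mathbb R^{n+1}$ with entries $\sqrt{\alpha_i-\varepsilon h\nu_i}\,|\xi_i|$ and $\sqrt{\varepsilon h}\,\|H^{1/2}\xi\|$, and the analogous vector for $\beta$ and $\eta$. Then (3.3) is the Cauchy–Schwarz inequality for these two vectors. The left side of (3.3) is at least $\langle\eta,M\xi\rangle$, so the choice $\eta_i=\xi_i^+/\beta_i$ gives the last claim. ∎

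For quadratic functions we can go beyond the threshold $t_0$ and take $t=1$.

**Theorem 3.2.** *Assume that $f$ is quadratic and $\kappa_A\ge3$. Then the method (1.1) with the alternating step sizes $h=1/L$ and $h'=1/(\varepsilon L+(1-\varepsilon)\mu)$ satisfies, for all $N$,*
$$f(x_N)-f(x^*)\le\frac1\varepsilon\,R_1^N\,(f(x_0)-f(x^*)),\qquad R_1=\varepsilon\,\frac{L-(1-\varepsilon)\mu}{\varepsilon L+(1-\varepsilon)\mu}.$$

*Proof.* Put $r(\nu)=|1-h\nu|+\varepsilon h\nu=1-(1-\varepsilon)\nu/L$ and $\tilde r(\nu)=|1-h'\nu|+\varepsilon h'\nu$. By (2.4), the product $r\tilde r$ equals $R_1$ at $\mu$ and at $L$. On $[\mu,1/h']$ it is decreasing. On $[1/h',L]$ it is a concave parabola with one positive zero and another zero at $L/(1-\varepsilon)\ge2L$, so it is increasing there. Thus $r\tilde r\le R_1$ on $[\mu,L]$.

Apply Lemma 3.1 with $\alpha_i=\beta_i=r(\nu_i)$ in the short steps and $\alpha_i=\beta_i=\tilde r(\nu_i)$ in the long steps. This gives
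$$\langle\xi_2,r(H)\xi_2\rangle\le R_1\langle\xi_2,\tilde r(H)^{-1}\xi_2\rangle\le R_1\langle\xi_1,\tilde r(H)\xi_1\rangle\le R_1^2\langle\xi_1,r(H)^{-1}\xi_1\rangle\le R_1^2\langle\xi_0,r(H)\xi_0\rangle .$$
As $\varepsilon\le r\le1$, the claim follows for even $N$. For odd $N$, one more short step gives the factor $r(\mu)^2R_1^{N-1}$, and $r(\mu)^2\le r(\mu)\le R_1/\varepsilon$. ∎

The harder part is to show that no other sequence is faster. We use only two eigenvalues, but the worst-case directions must move error between the two eigenvectors in a way that depends on the entire sequence. We control this with a homogeneous function $\Psi$, in the spirit of the antinorms used to bound lower spectral radii [6].

Until the end of the proof of Theorem 3.4, we normalize $L=1$ and let $H=\operatorname{diag}(\mu,1)$. Write $R=R_1$, $\sigma=\sqrt R$ and $p=1-\mu(1-\varepsilon)$. For $t=1$ we have $q=\varepsilon$ in (2.4), which together with (1.5) shows
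$$\varepsilon<\sigma<\rho<p<1 .$$
Define
$$w_1=\frac{1+\varepsilon}{p+\varepsilon},\qquad w_2=\frac{1-p}{p+\varepsilon},\qquad\ell(s)=w_1+w_2s .$$
Substitution gives the identities
$$w_1-w_2=1,\qquad\ell(1)=\frac1\rho,\qquad\mu w_1=\kappa_Aw_2,\qquad pw_1+\varepsilon w_2=1,\qquad\frac{w_1}p+\frac{w_2}\varepsilon=\frac1R .\tag{3.4}$$
For a vector $\alpha\in\mathbb R^2$ with positive entries, let
$$\Psi(\alpha)=\alpha_1\,\frac{\max\{1,\sigma\ell(\alpha_2/\alpha_1)\}}{\max\{1,\sigma\ell(\alpha_1/\alpha_2)\}} .$$
Since $\sigma\ell(1)<1$, at most one of the two maxima exceeds one. The function $\Psi$ is positively homogeneous. With $1/\alpha$ understood entrywise, it satisfies
$$\Psi(\alpha)\Psi(1/\alpha)=1,\qquad\Psi(\alpha)\le w_1\alpha_1+w_2\alpha_2 .\tag{3.5}$$

**Lemma 3.3.** *Assume $\kappa_A\ge4$, that is, $\varepsilon\ge3/5$. If $\alpha,\beta\in\mathbb R^2$ satisfy (3.2) for some $h>0$, then $\Psi(\alpha)\Psi(\beta)\ge R$.*

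*Proof.* For $s,z>0$ put $Q(s,z)=\sqrt{(\kappa_A+s^2)(\kappa_A+z^2)}$. Inequality (3.3) with $\xi=(\sqrt{w_1},s\sqrt{w_2})$ and $\eta=(\sqrt{w_1},z\sqrt{w_2})$ states that
$$(w_1\alpha_1+s^2w_2\alpha_2)(w_1\beta_1+z^2w_2\beta_2)\ge m_h^2,\qquad m_h=w_1|1-h\mu|+w_2sz|1-h|+\varepsilon hw_2Q(s,z).$$
As a function of $h$, the quantity $m_h$ is affine on $[0,1]$. For $h>1$ its slope is at least $w_2(-\kappa_A+sz+\varepsilon Q)$. Because $Q\ge\kappa_A+sz$, this is at least $w_2(1+\varepsilon)(sz-1)$. Hence, whenever $sz\ge1$,
$$(w_1\alpha_1+s^2w_2\alpha_2)(w_1\beta_1+z^2w_2\beta_2)\ge\min\{m_0,m_1\}^2,\tag{3.6}$$
where
$$m_0=\ell(sz),\qquad m_1=pw_1+\varepsilon w_2\big(Q(s,z)-\kappa_A\big).$$
The step size has now been eliminated, and it remains to choose $s$ and $z$.

Let $u=\alpha_1/\alpha_2$ and $v=\beta_1/\beta_2$. By symmetry we may assume $u\ge v$. Put $\bar u=p/\varepsilon\in(1,5/3)$. By (3.4), $\ell(\bar u)=p/R$ and $\ell(1/\bar u)=1/p$.

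*Case 1: $u\le\bar u$.* We claim that $\Psi(\alpha)\ge\sigma(w_1\alpha_1+w_2\alpha_2)$. This is clear if $\sigma\ell(u)\le1$. Otherwise $1<u\le\bar u$, and it follows from $R\,\ell(u)\ell(1/u)\le R\,\ell(\bar u)\ell(1/\bar u)=1$. The same bound holds for $\beta$. Now use (3.6) with $s=z=1$, for which $m_0=1/\rho$ and $m_1=1$.

In the remaining cases $u>\bar u$. Then $\sigma\ell(u)>p/\sigma>1$, so $\Psi(\alpha)=\alpha_1/(\sigma\ell(u))$. We choose $s=u$, which makes the first factor in (3.6) equal to $\alpha_1\ell(u)$.

*Case 2: $u>\bar u$ and $\sigma\ell(v)>1$.* Here $v>1$ and $\Psi(\beta)=\beta_1/(\sigma\ell(v))$. With $z=v$ in (3.6), it suffices to show $m_0,m_1\ge R\,\ell(u)\ell(v)$.

For $m_0$ this follows from $R<\rho$ and
$$\ell(1)\ell(uv)-\ell(u)\ell(v)=w_1w_2(u-1)(v-1)\ge0 .$$
For $m_1$, apply the Cauchy–Schwarz inequality to $(\sqrt{\kappa_A-\bar u^2},\bar u,u)$ and $(\sqrt{\kappa_A-\bar u^2},v,\bar u)$. It gives
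$$Q(u,v)-\kappa_A\ge uv-(u-\bar u)(v-\bar u).$$
We also have $Q(u,v)-\kappa_A\ge uv$. Average these two bounds with the weights $Rw_1/p$ and $Rw_2/\varepsilon$, which sum to one. Then
$$m_1\ge pw_1+\varepsilon w_2\Big(uv-\frac{Rw_1}p(u-\bar u)(v-\bar u)\Big)=R\,\ell(u)\ell(v),$$
where the equality follows from (3.4) by comparing the coefficients of $uv$, $u+v$ and $1$.

*Case 3: $u>\bar u$ and $\sigma\ell(v)\le1$.* Here $\Psi(\beta)=\max\{\beta_1,\sigma(w_1\beta_1+w_2\beta_2)\}$. For $0<z\le1$ this implies
$$w_1\beta_1+z^2w_2\beta_2\le\frac{S^2}{\sigma R}\,\Psi(\beta),\qquad S=\sigma\sqrt{z^2+(1-z^2)\sigma w_1}\le\sigma .$$
By (3.6), it suffices to find $z\in[1/u,1]$ with $m_0,m_1\ge S\,\ell(u)$.

If $u\ge4$, take $z=1$. Then $m_0=\ell(u)$ and
$$m_1=1+\frac{\varepsilon w_2(u^2-1)}{1+\sqrt{(\kappa_A+u^2)/(\kappa_A+1)}} .$$
The denominator is at most $1+\sqrt{(4+u^2)/5}\le1+u/2\le\frac35(u+1)$. Therefore $m_1\ge1+w_2(u-1)\ge\rho\,\ell(u)\geq S\,\ell(u)$.

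If $\bar u<u<4$, take $z=\varepsilon/\sigma$. Then $3/5<z<1$ and $uz>p/\sigma>1$. Since $\ell(1)=1+2w_2$, $\ell(uz)\ge1$ and $u(1-z)<2$, we have
$$\ell(1)\,m_0\ge\ell(uz+2)\ge\ell(u),$$
and so $m_0\ge\rho\,\ell(u)\ge S\,\ell(u)$. To estimate $m_1$, put
$$y=\frac{S^2}{\varepsilon^2}-z^2,\qquad\delta=\sqrt{\kappa_A}-\sqrt{\kappa_A-y}.$$
From $\varepsilon\le S\le\sigma$ we obtain $0\le y\le z^{-2}-z^2\le544/225$. In particular $\sqrt{\kappa_A-y}>5/4$. Together with $z^{-1}+z\le34/15$ this gives
$$\delta=\frac y{\sqrt{\kappa_A}+\sqrt{\kappa_A-y}}\le\frac4{13}\cdot\frac{34}{15}\,(z^{-1}-z)\le\frac7{10}\,(z^{-1}-z).\tag{3.7}$$
Since $\kappa_A+z^2=(\kappa_A-y)+S^2/\varepsilon^2$, the Cauchy–Schwarz inequality yields
$$Q(u,z)\ge\sqrt{\kappa_A(\kappa_A-y)}+\frac{Su}\varepsilon=\kappa_A-\frac{y+\delta^2}2+\frac{Su}\varepsilon .$$
Using $2(p-S)\ge p-S^2/p$ and (3.4), we find
$$\begin{aligned}2\big(m_1-S\ell(u)\big)&\ge2w_1(p-S)-\varepsilon w_2(y+\delta^2)\\&\ge pw_1+\varepsilon w_2z^2-\frac{S^2}R-\varepsilon w_2\delta^2\\&=(1-z^2)\,w_1(p-\sigma)-\varepsilon w_2\delta^2 .\end{aligned}$$
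In the same way, $2w_1(p-\sigma)\ge w_1(p-R/p)=\varepsilon w_2(z^{-2}-1)$. Hence
$$2\big(m_1-S\ell(u)\big)\ge\varepsilon w_2\Big(\tfrac12(z^{-1}-z)^2-\delta^2\Big),$$
which is nonnegative by (3.7). ∎

We can now prove the lower bound that matches Theorem 3.2.

**Theorem 3.4.** *Assume $\kappa_A\ge4$, and let $f(x)=\frac12\langle x,Hx\rangle$ on $\mathbb R^2$ with $H=\operatorname{diag}(\mu,L)$. For every $N$ and all step sizes $h_0,\dots,h_{N-1}>0$, there exist $x_0\neq0$ and directions satisfying (1.2) such that*
$$f(x_N)-f(x^*)\ge R_1^N\,(f(x_0)-f(x^*)).$$

*Proof.* Let $W$ be the maximum of $\|M_{N-1}\cdots M_0\|^2$ over all $\|E_k\|\le1$ in (3.1). We must show $W\ge R^N$. Since $W$ depends continuously on the step sizes, we may assume that all $D_k=|I-h_kH|$ are invertible. Changing the signs of the coordinates at each step preserves the set of admissible $E_k$, so we may also replace $I-h_kH$ by $D_k$ in $M_k$.

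Fix $\xi_0=\eta_N=(\sqrt{w_1},\sqrt{w_2})$. Among the matrices $E_k=e_k\tilde e_k^{\mathsf T}$, where $e_k$ and $\tilde e_k$ are unit vectors with nonnegative entries, choose those that maximize
$$J=\langle\eta_N,M_{N-1}\cdots M_0\,\xi_0\rangle .$$
Define $\xi_{k+1}=M_k\xi_k$ and $\eta_k=M_k^{\mathsf T}\eta_{k+1}$. All these vectors have positive entries, and for each $k$,
$$J=\langle\eta_{k+1},D_k\xi_k\rangle+\varepsilon h_k\langle H^{1/2}\eta_{k+1},e_k\rangle\langle\tilde e_k,H^{1/2}\xi_k\rangle .$$
By maximality, $e_k$ is parallel to $H^{1/2}\eta_{k+1}$, and $\tilde e_k$ is parallel to $H^{1/2}\xi_k$. With $\gamma_k=\|H^{1/2}\xi_k\|/\|H^{1/2}\eta_{k+1}\|$ we obtain
$$\xi_{k+1}=D_k\xi_k+\varepsilon h_k\gamma_kH\eta_{k+1},\qquad\eta_k=D_k\eta_{k+1}+\varepsilon h_k\gamma_k^{-1}H\xi_k .$$

These equations show that the entrywise quotients $\alpha=\gamma_k\eta_k/\xi_k$ and $\beta=\xi_{k+1}/(\gamma_k\eta_{k+1})$ satisfy (3.2) with $h=h_k$. By Lemma 3.3, homogeneity and (3.5),
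$$\Psi(\eta_k/\xi_k)\ge R\,\Psi(\eta_{k+1}/\xi_{k+1}).$$
Multiplying over $k$ and using (3.5) again gives
$$R^N\le\Psi(\eta_0/\xi_0)\,\Psi(\xi_N/\eta_N)\le\langle\xi_0,\eta_0\rangle\langle\xi_N,\eta_N\rangle=J^2\le\frac W{\rho^2}.$$

To remove the factor $\rho^2$, apply this estimate to the given sequence repeated $j$ times. By submultiplicativity, $W^j\ge\rho^2R^{jN}$. Take $j$th roots and let $j\to\infty$. ∎

Let the *optimal rate* of a function class be the infimum, over all $N$ and all $h_0,\dots,h_{N-1}>0$, of the $N$th root of the worst-case ratio $(f(x_N)-f(x^*))/(f(x_0)-f(x^*))$. For $\kappa_A\ge4$, Theorems 3.2 and 3.4 show that the optimal rate for quadratic functions is exactly $R_1$. At every finite $N$, the alternating sequence is optimal up to a factor of at most $5/3$ in the error.

For the class of all $L$-smooth and $\mu$-strongly convex functions we do not obtain the exact value. For $\kappa_A\geq4$, Theorems 2.2 and 3.4 enclose it in $[R_1,R_{t_0}]$. Since $\omega<1/\kappa_A$ and $t_0\ge(\kappa_A-1)/(\kappa_A+3)$, we have, uniformly in $\kappa_f$,
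$$\frac{1-R_1}{1-\rho^2}=\frac1{1-\omega^2}<\frac{\kappa_A^2}{\kappa_A^2-1},\qquad\frac{\rho^2-R_{t_0}}{\rho^2-R_1}=1-O(1/\kappa_A).$$
So no sequence improves the gap $1-\rho^2$ of the fixed step size by a factor of $16/15$ or more. For large $\kappa_A$, the pair in Theorem 2.2 with $t=t_0$ realizes almost all of the possible improvement.

For comparison, the lower bound in [13, Theorem 4.1] corresponds to (1.3) with $\kappa_f\kappa_A$ raised to the power $\pi/(2\pi-2\arcsin\varepsilon)<1$. It covers a larger class of methods, but it does not give the correct rate for (1.1).

*Remark 3.5.* Theorem 3.4 is false for $\kappa_A=3$ and large $\kappa_f$. Let $\varepsilon=1/2$ and $L=1$, and repeat the step sizes $1,\frac{29}{10},1$. Put
$$B(\nu)=\frac\nu2+\frac{(1-\nu)^2}{4/7-\nu/2},\qquad r(\nu)=\Big|1-\frac{29}{10}\nu\Big|+\frac{29}{20}\nu,\qquad\varphi=\frac47\,Br .$$
Apply Lemma 3.1 to the three steps with $(\alpha,\beta)=(\frac47,B)$, $(r,r)$ and $(B,\frac47)$. It shows that one period multiplies any quadratic $f$ by at most $\max_{[\mu,1]}\varphi^2$.

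We claim that $\varphi<1$ on $(0,1]$. For $\nu\le10/29$ we have $r<1$, and $B\le7/4$ by convexity. For larger $\nu$ we have $r<\frac92\nu-1$ and
$$1-\frac47B(\nu)\Big(\frac92\nu-1\Big)=\frac{(1-\nu)(189\nu^2-285\nu+112)}{7(8-7\nu)}\ge0 .$$
Furthermore, $\varphi(0)=1$ and $\varphi'(0)=-\frac{47}{56}-\frac{29}{20}<-\frac94$. Since $R_1^3=1-\frac92\mu+O(\mu^2)$, we get $\max_{[\mu,1]}\varphi^2<R_1^3$ for small $\mu$.

## 4 Gradient related methods

Finally, we consider $x^+=x-hd$ under the angle and scaling conditions
$$\langle\nabla f(x),d\rangle\ge\cos\theta\,\|\nabla f(x)\|\,\|d\|,\qquad c_1\|\nabla f(x)\|\le\|d\|\le c_2\|\nabla f(x)\|,\tag{4.1}$$
where $0<\theta<\pi/2$ and $0<c_1\le c_2$. In [12, Theorem 3.4] it is shown that a suitable fixed step size achieves (1.3) with $\kappa_A$ replaced by
$$\frac{c_2}{c_1}\cdot\frac{1+\sin\theta}{1-\sin\theta}.\tag{4.2}$$
This is not sharp when $c_1<c_2$. To compare fixed and alternating step sizes, we first need the exact rate of the former.

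Define the convex function
$$\varrho(s)=\frac{L-\mu}2\,s\cos\theta+\sqrt{\Big(1-\frac{L+\mu}2\,s\cos\theta\Big)^2+L\mu s^2\sin^2\theta}\,,$$
and let $0<c_-<c_+$ be determined by
$$c_-c_+=c_1c_2,\qquad c_-+c_+=\frac{c_1+c_2}{\cos\theta}.$$
The proof below encloses pairs of a length ratio and an angle in discs, a device familiar from scaled relative graphs [10].

**Theorem 4.1.** *Assume (4.1).*

*(i) For $0<h<2\cos\theta/(Lc_2)$,*
$$f(x^+)-f(x^*)\le\max\{\varrho(hc_1),\varrho(hc_2)\}^2\,(f(x)-f(x^*)),$$
*and equality can hold at every step. For larger $h$ the method need not converge.*

*(ii) An optimal fixed step size is $h_*=2/(Lc_++\mu c_-)$. Its exact rate is $\rho^2$ from (1.3) with $\kappa_A=c_+/c_-$.*

*(iii) With this $\kappa_A$ and $0<t\le t_0$, the alternating step sizes $h_*/(1\pm t\omega)$ satisfy the estimate of Theorem 2.2. They therefore have a better worst-case rate than every fixed step size.*

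*Proof.* Write $g=\nabla f(x)$ and assume $g\ne0$. For $s>0$, the number $\varrho=\varrho(s)$ is the larger root of
$$(\varrho-1+\mu s\cos\theta)(\varrho+1-Ls\cos\theta)=L\mu s^2\sin^2\theta .$$
In particular, $\varrho<1$ if and only if $s<2\cos\theta/L$. In terms of $s_-=(1-\varrho)/\mu$ and $s_+=(1+\varrho)/L$, this root is characterized by
$$s^2-(s_-+s_+)\,s\cos\theta+s_-s_+=0,\qquad s_-<s_+,\tag{4.3}$$
and then $s_-<s\cos\theta<s_+$.

(i) Take $s=h\|d\|/\|g\|\in[hc_1,hc_2]$, so that $s_->0$. By (4.1) and (4.3),
$$\langle hd-s_-g,\;hd-s_+g\rangle\le0 .$$
This says that the step has the form (1.1), (1.2) with $\varepsilon=(s_+-s_-)/(s_++s_-)$ and step size $(s_-+s_+)/2$, which equals $\bar h$ for this $\varepsilon$. Thus (1.3) gives the factor $\varrho(s)^2$. The estimate follows from the convexity of $\varrho$.

For sharpness, let $s\in\{hc_1,hc_2\}$. Take the function from Theorem 3.4 and the direction $hd=\operatorname{diag}(s_-,s_+)g$. Since $s_-<s\cos\theta<s_+$, we can choose $x\ne0$ with $\langle g,hd\rangle=s\cos\theta\,\|g\|^2$. Now $\langle hd-s_-g,hd-s_+g\rangle=0$ and (4.3) give $\|hd\|=s\|g\|$, so (4.1) holds. The next iterate is $\varrho(s)\operatorname{diag}(1,-1)x$, and the construction repeats. If $h\ge2\cos\theta/(Lc_2)$, the same example with $s=hc_2$ has $\varrho(s)\ge1$.

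(ii) The numbers $s_\pm=h_*c_\pm$ equal $(1-\rho)/\mu$ and $(1+\rho)/L$, and they satisfy (4.3) for both $s=h_*c_1$ and $s=h_*c_2$. Hence $\varrho(h_*c_1)=\varrho(h_*c_2)=\rho$. If $c_1<c_2$, convexity gives $\varrho\ge\rho$ outside the interval $(h_*c_1,h_*c_2)$. For every $h$, at least one of $hc_1$ and $hc_2$ lies outside this interval, so $h_*$ is optimal. The case $c_1=c_2$ follows by continuity.

(iii) By (4.1),
$$\langle d-c_-g,\;d-c_+g\rangle\le(\|d\|-c_1\|g\|)(\|d\|-c_2\|g\|)\le0 .$$
So $2d/(c_-+c_+)$ satisfies (1.2) with $\kappa_A=c_+/c_-$, and Theorem 2.2 applies. ∎

To compare with (4.2), write its two factors as $e^{2\delta_1}$ and $e^{2\delta_2}$, and put $c_+/c_-=e^{2\delta}$. The definition of $c_\pm$ becomes
$$\cosh\delta=\cosh\delta_1\cosh\delta_2 .$$
The uncertainties in scaling and in angle thus combine by the hyperbolic Pythagorean theorem, whereas (4.2) adds them. For $c_1<c_2$, the exact value $c_+/c_-$ is strictly smaller than (4.2), by a factor that tends to 4 when both uncertainties are large.

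## 5 Conclusions

When the metric or the gradient error may change at every step and $\mu<L$, the best fixed step size is always outperformed by two alternating ones. For quadratic functions and $\kappa_A\ge4$, nothing more can be gained: a single pair of step sizes takes the place of the Chebyshev sequence. The same lower bound shows that in this range the rate of [12] is nearly optimal among all predetermined sequences, also for general smooth strongly convex functions. Two questions remain open: the exact position of the optimal rate in $[R_1,R_{t_0}]$ for general functions, and the optimal sequences for $\kappa_A<4$, where longer periods can be better.
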